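# How Much Reward DPO Preserves When No Global Score Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) fits Bradley–Terry scores to binary labels. After random tie-breaking, or under any other non-logistic link, there may be no scores that fit those labels. We determine exactly how much true reward this can cost, for population DPO with unrestricted scores and both responses drawn independently from the reference policy. Suppose the log-odds are an odd, strictly increasing function $h$ of the reward gap, and let $a$ and $b$ be the infimum and supremum of $h(d)/d$. At every Kullback–Leibler budget, DPO attains at least the fraction $a/b$ of the best possible reward gain over the reference. This fraction is the exact worst case for every link, and no method that knows only these bounds on the link can guarantee more. For Davidson ties of strength $\nu>0$, it equals $\min\{(1+\nu)/2,\ 2/(1+\nu)\}$. The proof rests on a majorization theorem: more dispersed Bradley–Terry win totals force more dispersed scores. If the ratio of log-odds to reward gap instead varies arbitrarily in $[a,b]$ from pair to pair, DPO keeps a positive guarantee exactly when $b<2a$.

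## 1 Introduction

DPO treats preference log-odds as differences of response scores (Rafailov et al., 2023). Routine preprocessing can break this assumption. Anonymous (2027) shows that resolving Davidson ties by a fair coin leaves a nonzero log-odds sum around every strictly ordered triangle, unless the tie strength is $0$ or $1$. That paper also shows that temperature calibration recovers the oracle policy only when the fitted scores are proportional to the rewards. Yet its calibrated policies are nearly optimal in experiments on complete graphs.

We ask how much reward DPO must retain when exact recovery fails. The benchmark is the best policy at the same Kullback–Leibler (KL) distance from the reference. Both policies are measured by their gain over the reference, so a policy receives no credit for reward that the reference already earned.

Suppose every log-odds lies between $a$ and $b$ times its reward gap. One might expect the fitted gaps to obey the same bounds. They do not. The fit couples all pairs, and with $a=1/2$ and $b=1$ it can shrink an individual gap by an arbitrarily large factor (Proposition 8). We show that the bounds survive in convex order, with no loss in the constants. When the comparisons come from the reference policy, this is enough to control the reward.

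Our results concern the population fit with free scores at each prompt. The guarantees assume independent pairs from the reference. The contributions are as follows:

(1) **Exact efficiency.** For every odd, strictly increasing log-odds link, the worst-case fraction of the optimal gain attained by DPO is the ratio of the extreme values of $h(d)/d$ (Theorem 1). There is no factor involving the number of responses or their smallest probability.

(2) **Majorization of fitted scores.** Majorization passes from Bradley–Terry win totals to scores. The fitted score therefore lies between $ar$ and $br$ in convex order, where $r$ is the reward (Theorems 2 and 3).

(3) **A threshold for pair-dependent ties.** If each pair has its own slope in $[a,b]$, a positive guarantee holds exactly when $b<2a$ (Theorem 6).

(4) **Minimax optimality.** Over all links with $a\le h(d)/d\le b$, no learning rule has a better worst case than DPO (Theorem 7).

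Section 2 reviews earlier work and Section 3 defines the setting. Section 4 gives the main results, and Section 5 applies them to ties and establishes their limits. Complete proofs are in the appendices.

## 2 Related Work

Earlier work describes when a misspecified fit is exact, how it ranks responses, and how it can fail.

**Tie-breaking and global scores.** Rao & Kupper (1967) and Davidson (1970) add ties to the Bradley–Terry (BT) model, and Szczecinski & Djebbi (2020) derive the tie-broken Davidson link. Anonymous (2027) determines its cycle residuals, proves order preservation on complete equal-weight graphs, and characterizes zero regret after calibration. Pukdee et al. (2026) describe BT fitting as a KL projection. Chen et al. (2026) show that the DPO solution is independent of the sampling distribution only for BT preferences.

**Order preservation.** With independently sampled pairs, BT scores are ordered by mean win probability, or Borda score (Siththaranjan et al., 2024). We use this fact. Order alone does not determine the gain at a finite KL budget, because score magnitudes decide where that budget is spent.

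**Distortion of alignment.** Gölz et al. (2025) introduce the worst-case comparison with the best policy in a KL ball, which we adapt. Their users have heterogeneous utilities in $[0,1]$, and distortion is a ratio of utility levels. They prove an exponential lower bound for DPO when sampling and reference distributions may differ, and unbounded distortion for correlated pairs. Oko et al. (2026) show that sampling from the reference restores the optimal order of distortion in that model. Our model has a shared, possibly unbounded reward and a misspecified link. We obtain exact constants for the gain over the reference.

**Unknown links.** Regression with the wrong link recovers a linear index up to scale under a linearity condition on the covariate distribution (Li & Duan, 1989). Free response scores have no such proportionality in general. Kallus (2025) constructs new policy learners for unknown links, which are consistent under identification and regularity assumptions. We analyze unmodified DPO and require no identification.

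**Majorization in tournaments.** Majorization characterizes feasible mean win totals, and BT models realize a dense set of them; see Joe (1988) and Aldous & Kolesnik (2018). Theorem 2 compares the scores that realize two different vectors of totals. We know of no earlier statement of that implication. Its proof applies a maximum principle to partial sums, an idea familiar from concentration comparisons for elliptic equations (Talenti, 1976; Ferone & Volzone, 2021).

**The remaining gap.** These results do not give the worst-case share of the achievable gain that DPO retains under a specified non-logistic link. We compute that share.

## 3 Misspecified Comparisons and Reward Gain

### 3.1 From Rewards to Binary Labels

There are finitely many prompts, each with positive probability and finitely many responses. We suppress the prompt index. Response $i$ has reward $r_i$, and rewards are nonconstant on at least one prompt. Response $i$ is preferred to $j$ with probability $q_{ij}=1-q_{ji}\in(0,1)$. Write $\sigma(t)=(1+e^{-t})^{-1}$ and $\ell_{ij}=\operatorname{logit}q_{ij}$.

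We use a slope condition, with constants $0<a\le b<\infty$ common to all prompts, and a monotonicity condition:

$$a(r_i-r_j)\le \ell_{ij}\le b(r_i-r_j)\qquad\text{whenever }r_i\ge r_j, \tag{S}$$

$$q_{ik}\ge q_{jk}\ \text{ for all }k\qquad\text{whenever }r_i\ge r_j. \tag{M}$$

A *link* is an odd, strictly increasing function $h$, and it generates the comparisons if $\ell_{ij}=h(r_i-r_j)$. Such comparisons satisfy (M). If the reward span $\max_i r_i-\min_i r_i$ is at most $S\in(0,\infty]$ at every prompt, the relevant slopes are

$$a_S=\inf_{0<d\le S}\frac{h(d)}d,\qquad b_S=\sup_{0<d\le S}\frac{h(d)}d .$$

In the Davidson model, a win, a loss, and a tie at gap $d$ have probabilities proportional to $(e^d,1,2\nu e^{d/2})$. Breaking ties uniformly gives the link

$$h_\nu(d)=\log\frac{e^{d/2}+\nu}{e^{-d/2}+\nu}. \tag{1}$$

### 3.2 Efficiency at a Matched KL Budget

Let the two responses be independent draws from a full-support distribution $\mu$. Population DPO minimizes

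$$\sum_{i,j}\mu_i\mu_j\big\{\log(1+e^{s_i-s_j})-q_{ij}(s_i-s_j)\big\}$$

over scores $s$. Modulo constants, this function is coercive and has a positive-definite Hessian. Its minimizer is therefore the unique solution, modulo constants, of

$$\sum_j\mu_j\sigma(s_i-s_j)=\sum_j\mu_jq_{ij}\qquad\text{for every }i. \tag{2}$$

In particular, the scores are ordered like the right-hand sides. We center $r$ and $s$ to have mean zero under $\mu$.

At training temperature $1/\lambda$, DPO returns $\pi_\lambda(i)\propto\pi_{\rm ref}(i)e^{\lambda s_i}$, with the same $\lambda$ at every prompt. *Reference sampling* means that the two responses are independent and $\mu=\pi_{\rm ref}$. With $\mathbb E$ denoting the average over prompts, define

$$\Gamma_r(\pi)=\mathbb E\sum_i\{\pi(i)-\pi_{\rm ref}(i)\}r_i,\qquad K(\pi)=\mathbb E\,D_{\rm KL}(\pi\Vert\pi_{\rm ref}).$$

The fitted gain $\Gamma_s$ is defined in the same way.

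**Definition 1 (Efficiency).** The efficiency of DPO on an instance is

$$\inf_{\lambda>0}\ \frac{\Gamma_r(\pi_\lambda)}{\max\{\Gamma_r(\pi):K(\pi)\le K(\pi_\lambda)\}}.$$

Rescaling all fitted scores by one positive constant does not change the efficiency. It thus measures the loss that temperature calibration cannot remove.

## 4 Exact Efficiency and Score Majorization

### 4.1 The Worst Case for Every Link

Two slopes of the link determine the worst case.

**Theorem 1 (Exact efficiency of population DPO).** *Assume reference sampling.*

*(a) Under (S) and (M), every $\lambda>0$ and every policy $\pi$ satisfy*

$$\lambda b\,\Gamma_r(\pi_\lambda)-K(\pi_\lambda)\ \ge\ \lambda a\,\Gamma_r(\pi)-K(\pi). \tag{3}$$

*In particular, the efficiency is at least $a/b$.*

*(b) Fix any link $h$ and any $S\in(0,\infty]$. Over instances generated by $h$ with reward span at most $S$,*

$$\boxed{\ \inf\ \text{efficiency}=\frac{a_S}{b_S}\ } \tag{4}$$

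*where the ratio is zero if $a_S=0$ or $b_S=\infty$. Instances with one prompt and three responses approach the infimum.*

*Proof sketch of Theorem 1.* The convex-order bounds below show that fitted gain overstates true gain by at most the factor $b$. They also show that the log-partition function of $s$ is at least that of $ar$. The Gibbs variational formula then gives (3). For sharpness, two rare responses compete for the KL budget, and DPO spends it on the one whose gap the link inflates more. See Appendices B and C.

**Temperature calibration.** Suppose the intended objective is $\Gamma_r-\beta K$. Training at temperature $b\beta$ gives a policy $\hat\pi$ for which (3) reads

$$\Gamma_r(\hat\pi)-\beta K(\hat\pi)\ \ge\ \frac ab\,\Gamma_r(\pi)-\beta K(\pi)\qquad\text{for all }\pi.$$

At $\nu=1$ we have $a=b=1/2$, and this is the exact half-temperature correction of Anonymous (2027).

**Other divergences.** Under the hypotheses of part (a), the fraction $a/b$ also holds when $\Gamma_s$ is maximized under an $f$-divergence budget, for any continuous convex $f$ on $[0,\infty)$ (Appendix B).

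### 4.2 From Win Totals to Scores

For $x,y\in\mathbb R^n$, write $x\succeq y$ if the two vectors have equal sums and, for each $k$, the $k$ largest entries of $x$ sum to at least as much as those of $y$. The expected BT win totals are $W(x)_i=\sum_{j=1}^n\sigma(x_i-x_j)$.

**Theorem 2 (Majorization passes from win totals to scores).** *If $x,y\in\mathbb R^n$ both sum to zero and $W(x)\succeq W(y)$, then $x\succeq y$.*

*Proof sketch.* Sort both vectors. The hypothesis says that $x$ has no more expected upsets than $y$ across any cut of the ranking. Consider the cut where the upper partial sum of $x-y$ is smallest. If that sum is negative, summation by parts and convexity of the logistic tail give $x$ strictly more upsets there. See Appendix A.

**Theorem 3 (Convex-order bounds).** *Suppose pairs are independent draws from $\mu$ and (S) holds. At each prompt, every convex $\phi:\mathbb R\to\mathbb R$ satisfies*

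$$\sum_i\mu_i\phi(ar_i)\ \le\ \sum_i\mu_i\phi(s_i)\ \le\ \sum_i\mu_i\phi(br_i). \tag{5}$$

*Proof sketch.* Reduce to uniform $\mu$. Condition (S) gives $W(br)\succeq W(s)\succeq W(ar)$, and Theorem 2 applies twice.

Theorem 3 does not need (M). That condition enters when we ask which responses receive the high scores. Call a policy *score-monotone* if, at each prompt, $\pi/\pi_{\rm ref}$ is a nondecreasing function of $s$. Every $\pi_\lambda$ is score-monotone.

**Proposition 4 (Fitted gain tracks true gain).** *Assume reference sampling and (S). If (M) holds, set $\theta=1$. Otherwise assume $b\le2a$ and set $\theta=2-b/a$. Every score-monotone policy satisfies*

$$a\,\Gamma_r(\pi)\le\Gamma_s(\pi),\qquad \theta\,\Gamma_s(\pi)\le b\,\Gamma_r(\pi). \tag{6}$$

*Proof sketch.* Such a policy is a mixture of the reference conditioned on sets of highest score. Majorization compares the gains on these sets, and $\theta$ accounts for ranking errors (Appendix B).

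## 5 Consequences for Tie Handling

### 5.1 Shared Tie Strength

**Corollary 5 (Exact cost of uniform tie-breaking).** *Assume reference sampling. For Davidson ties with shared strength $\nu>0$ and finite span bound $S$, the worst-case efficiency is $\min\{\rho,1/\rho\}$, where $\rho=(1+\nu)h_\nu(S)/S$. With unrestricted span it is*

$$\min\Big\{\frac{1+\nu}2,\ \frac2{1+\nu}\Big\}. \tag{7}$$

*For Rao–Kupper ties with unrestricted span it is $1-p_0^2$, where $p_0$ is the tie probability at equal rewards.*

*Proof sketch.* The ratio $h_\nu(d)/d$ moves monotonically from $1/(1+\nu)$ to $1/2$. The tie-broken Rao–Kupper link is a rescaled Davidson link (Appendix C).

Table 1: **Worst-case efficiency under Davidson tie-breaking.** Entries evaluate Corollary 5 to three decimals.

| Span bound | $\nu=0.1$ | $0.25$ | $0.5$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|---|
| $S=2$ | 0.988 | 0.981 | 0.983 | 1 | 0.967 | 0.929 |
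| $S=\infty$ | 0.550 | 0.625 | 0.750 | 1 | 0.667 | 0.400 |

For moderate spans and tie strengths, near-optimality thus holds for every reward configuration and every reference. Expression (7) tends to $1/2$ as $\nu\downarrow0$, although $\nu=0$ has efficiency one. The reason is that any positive tie strength halves the limiting slope at large gaps.

Conditions (S) and (M) are preserved when probabilities are averaged over annotators. Hence any population of Davidson annotators with a shared reward and strengths $\nu\le1$ gives efficiency at least $1/2$, even if the population changes between prompts.

### 5.2 Pair-Dependent Tie Strength

Some pairs may be harder to separate than others with the same reward gap. Then (M) can fail, and DPO can misrank responses.

**Theorem 6 (The factor-two threshold).** *Fix $0<a<b<\infty$ and consider all instances with reference sampling that satisfy (S). If $b\le2a$, then*

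$$\frac ab\Big(2-\frac ba\Big)\ \le\ \inf\ \text{efficiency}\ \le\ 2-\frac ba . \tag{8}$$

*If $b>2a$, DPO can have strictly lower reward than the reference.*

*The same conclusions hold within the Davidson model with pair-dependent strengths $\nu_{ij}\in[\nu_-,\nu_+]$, where $0\le\nu_-\le1\le\nu_+$ and $\nu_-<\nu_+$, on taking $a=1/(1+\nu_+)$ and $b=1/(1+\nu_-)$. There, a positive guarantee holds exactly when $\nu_+<1+2\nu_-$.*

*Proof sketch.* A single-crossing argument bounds the reward difference of any misranked pair, which gives the factor $\theta$ in (6). For the upper bound, a slightly inferior response overtakes the best one by winning more decisively against a poor one (Appendices B and C).

The threshold is exact. Below it, the two bounds in (8) differ by the factor $b/a<2$, and we have not closed this gap.

### 5.3 Optimality Among Learning Rules

A *rule* receives the prompt distribution, the reference, all exact comparison probabilities, the constants $a,b$, and a budget $C>0$. It returns a possibly random policy with $K\le C$.

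**Theorem 7 (Minimax optimality).** *Consider instances of unrestricted span generated by an unknown link with $a\le h(d)/d\le b$. With reference sampling, DPO calibrated to the budget attains at least $a/b$ of the optimal gain; if no finite $\lambda$ exhausts the budget, we use the limit $\lambda\to\infty$. No rule guarantees a larger fraction in expectation.*

*Proof sketch.* Many prompts offer the same observed log-odds per unit of KL. One offers $b/a$ times as much true reward as the others, and the data do not reveal which (Appendix C).

The hard instances have no comparison cycles. On instances that identify the link, a method that estimates it can do better.

### 5.4 The Role of Reference Sampling

Neither part of the sampling assumption can be dropped.

**Proposition 8 (Other sampling schemes).** *Let the link be $h_\nu$.*

*(a) For $0<\nu<1$ and independent pairs, a fitted slope $(s_i-s_j)/(r_i-r_j)$ can be arbitrarily close to $\sqrt\nu/2$. If $\pi_{\rm ref}$ may differ from $\mu$, the worst-case efficiency is at most $\sqrt\nu$.*

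*(b) For $\nu\notin\{0,1\}$, dependent pairs can give $\Gamma_r(\pi_\lambda)<0$, even when both marginals equal $\pi_{\rm ref}$.*

*Proof sketch.* For (a), place two rarely sampled responses midway between two distant common ones. Part (b) uses the path reversal of Anonymous (2027). See Appendix C.

## 6 Conclusion

With independent pairs from the reference and unrestricted scores, population DPO retains a fraction of the optimal gain that is determined exactly by two slopes of the link. For a shared Davidson strength $\nu\le1$, that fraction is at least one half. The mechanism is that BT fitting preserves slope bounds in convex order, even where it violates them on individual pairs. The exact constant in (8), and guarantees with finite samples or restricted policy classes, remain open.

## A Majorization Proofs

We use the Hardy–Littlewood–Pólya inequality: if $x\succeq y$, then $\sum_i\phi(x_i)\ge\sum_i\phi(y_i)$ for every convex $\phi$ (Marshall et al., 2011).

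**Proof of Theorem 2.** Permuting $x$ permutes $W(x)$, so we may sort $x$ and $y$ separately in nondecreasing order. Their win totals are then also nondecreasing. For $1\le k<n$, let

$$U_k(x)=\sum_{i\le k<j}\sigma(x_i-x_j).$$

Since $\sigma(t)+\sigma(-t)=1$,

$$\sum_{j>k}W(x)_j=\tfrac12(n-k)^2+k(n-k)-U_k(x).$$

The hypothesis therefore gives $U_k(x)\le U_k(y)$ for every $k$.

Put $\psi=x-y$ and $\Psi_l=\sum_{j>l}\psi_j$, so that $\Psi_0=\Psi_n=0$. We must show that every $\Psi_l$ is nonnegative. Suppose instead that the minimum is $\Psi_k<0$, where necessarily $1\le k<n$.

For $i\le k<j$, set $w_{ij}=\sigma'(y_j-y_i)>0$. Because $\sigma'$ decreases on $[0,\infty)$, these weights are nonincreasing in $j$ and nondecreasing in $i$. For each $i\le k$, summation by parts gives

$$\sum_{j>k}w_{ij}\psi_j=w_{in}\Psi_k+\sum_{l=k+1}^{n-1}(w_{il}-w_{i,l+1})(\Psi_k-\Psi_l)<0.$$

For each $j>k$, it gives

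$$\sum_{i\le k}w_{ij}\psi_i=-w_{1j}\Psi_k+\sum_{l=1}^{k-1}(w_{l+1,j}-w_{lj})(\Psi_l-\Psi_k)>0.$$

Hence $\sum_{i\le k<j}w_{ij}(\psi_j-\psi_i)<0$.

The function $t\mapsto\sigma(-t)$ is convex on $[0,\infty)$, and both $x_j-x_i$ and $y_j-y_i$ lie in this interval. Its tangent at $y_j-y_i$ gives

$$\sigma(x_i-x_j)\ge\sigma(y_i-y_j)-w_{ij}(\psi_j-\psi_i).$$

Summing over $i\le k<j$ yields $U_k(x)>U_k(y)$, a contradiction. ∎

**Reduction to uniform sampling.** It suffices to prove (5) and (6) for one prompt with uniform $\mu$. Indeed, (6) can be averaged over prompts. If $\mu_i=m_i/n$ is rational, replace response $i$ by $m_i$ copies with the same reward and comparison probabilities. Two copies of one response are compared with probability $1/2$. Conditions (S) and (M) are preserved, and the copied scores solve (2). Splitting each policy probability equally among the copies preserves gains and score-monotonicity.

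For general $\mu$, keep $q$ fixed and approximate $\mu$ by rational distributions. The centered scores depend continuously on $\mu$, by the implicit function theorem and the positive-definite Hessian. Thus (5) passes to the limit. For (6), write $\pi(i)\propto\mu_ig(s_i)$ with $g$ continuous, nonnegative and nondecreasing, and keep $g$ fixed along the approximation.

**Proof of Theorem 3.** Let $\mu$ be uniform on $n$ responses. By (2), every set $Z$ of size $k$ satisfies

$$\sum_{i\in Z}W(s)_i=\frac{k^2}2+\sum_{i\in Z,\ j\notin Z}q_{ij}. \tag{9}$$

Let $Z^*$ be a set of $k$ responses of highest reward. For $c>0$, the $k$ largest entries of $W(cr)$ sum to

$$\frac{k^2}2+\sum_{i\in Z^*,\ j\notin Z^*}\sigma\big(c(r_i-r_j)\big). \tag{10}$$

Taking $Z=Z^*$ in (9) and using the lower bound in (S) gives $W(s)\succeq W(ar)$. The totals agree, since both equal $n^2/2$.

For the other direction, (S) gives $q_{ij}\le\sigma(b(r_i-r_j)_+)$ for all $i,j$. This bound is nondecreasing in $r_i$ and nonincreasing in $r_j$. Match $Z$ with $Z^*$ in reward order, and match their complements in reward order. The first matching weakly raises each reward and the second weakly lowers each reward. So (9) is at most (10) with $c=b$, for every $Z$. This proves $W(br)\succeq W(s)$.

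Theorem 2 now gives

$$br\succeq s\succeq ar, \tag{11}$$

and (5) follows from the Hardy–Littlewood–Pólya inequality. ∎

## B Policy Guarantees

The first lemma controls ranking errors when (M) fails.

**Lemma 9 (Size of a ranking error).** *Let $\mu$ be uniform and assume (S) with $a<b$. If $r_i<r_j$ and $s_i\ge s_j$, then*

$$r_j-r_i\le\Big(\frac ba-1\Big)\frac1n\sum_{l=1}^n\operatorname{dist}\big(r_l,[r_i,r_j]\big).$$

*Proof.* Write $g=r_j-r_i$ and $u_l=\operatorname{dist}(r_l,[r_i,r_j])$. By (S), $q_{il}\le\sigma(A_l)$ and $q_{jl}\ge\sigma(B_l)$, where

$$A_l=a(r_i-r_l)+(b-a)(r_i-r_l)_+,\qquad B_l=a(r_j-r_l)-(b-a)(r_l-r_j)_+.$$

Thus $A_l-B_l=(b-a)u_l-ag$. Put $u_*=ag/(b-a)$ and $v=bu_*=a(u_*+g)$. There are three cases:

- If $r_l\le r_i$, then $(A_l,B_l)=(bu_l,\ a(u_l+g))$.
- If $r_l\ge r_j$, then $(A_l,B_l)=(-a(u_l+g),\ -bu_l)$.
- Otherwise $u_l=0$, and $A_l,B_l\in[-ag,ag]\subseteq[-v,v]$.

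When $u_l<u_*$, we have $A_l<B_l$ and both lie in $[-v,v]$, where $\sigma'\ge\sigma'(v)$. When $u_l\ge u_*$, we have $A_l\ge B_l$ and both lie in $[v,\infty)$ or both in $(-\infty,-v]$, where $\sigma'\le\sigma'(v)$. In either situation,

$$\sigma(A_l)-\sigma(B_l)\le\sigma'(v)(A_l-B_l).$$

Since $s_i\ge s_j$, Equation (2) gives

$$0\le\sum_l(q_{il}-q_{jl})\le\sigma'(v)\sum_l\{(b-a)u_l-ag\}.$$

Rearranging proves the claim. ∎

**Proof of Proposition 4.** Take one prompt and uniform $\mu$. Let $Z$ be a set of $k$ responses of highest score, and $Z^*$ a set of $k$ responses of highest reward. We first show that

$$\sum_{i\in Z}r_i\ge\theta\sum_{i\in Z^*}r_i. \tag{12}$$

Suppose (M) holds. Equal rewards give equal rows of $q$, and hence equal scores. If $r_i>r_j$, then row $i$ dominates row $j$ and $q_{ij}>1/2=q_{jj}$, so $s_i>s_j$. Scores and rewards have the same order, and (12) is an equality.

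Suppose (M) fails, which forces $a<b$. Choose $t$ with $r\ge t$ on $Z^*$ and $r\le t$ elsewhere. Pair each $i\in Z\setminus Z^*$ with a distinct $j\in Z^*\setminus Z$. Each pair has $r_i\le t\le r_j$ and $s_i\ge s_j$, and there are at most $\min(k,n-k)$ pairs. Lemma 9 gives

$$\sum_{Z^*}r_i-\sum_Zr_i\le\Big(\frac ba-1\Big)\frac{\min(k,n-k)}n\sum_l|r_l-t|.$$

Because $r$ is centered,

$$\sum_{Z^*}r_i=\frac1n\sum_{j\in Z^*,\,i\notin Z^*}(r_j-r_i)=\frac{n-k}n\sum_l(r_l-t)_++\frac kn\sum_l(t-r_l)_+ .$$

The right side is at least $n^{-1}\min(k,n-k)\sum_l|r_l-t|$. This proves (12).

Equations (11) and (12) now yield

$$a\sum_Zr_i\le a\sum_{Z^*}r_i\le\sum_Zs_i,\qquad \theta\sum_Zs_i\le\theta b\sum_{Z^*}r_i\le b\sum_Zr_i.$$

So (6) holds for the uniform distribution on $Z$. A score-monotone policy is a mixture of such distributions, and (6) is linear in the policy. ∎

**Proof of Theorem 1(a) and the lower bound in (8).** The Gibbs variational formula states that

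$$\log\sum_i\mu_ie^{f_i}=\max_\pi\Big\{\sum_i\pi(i)f_i-D_{\rm KL}(\pi\Vert\mu)\Big\},$$

with maximizer proportional to $\mu e^f$. For $\theta>0$, Proposition 4 and Theorem 3 give

$$\begin{aligned}
\frac{\lambda b}\theta\Gamma_r(\pi_\lambda)-K(\pi_\lambda)
&\ge\lambda\Gamma_s(\pi_\lambda)-K(\pi_\lambda)
=\mathbb E\log\sum_i\mu_ie^{\lambda s_i}\\
&\ge\mathbb E\log\sum_i\mu_ie^{\lambda ar_i}
\ge\lambda a\,\Gamma_r(\pi)-K(\pi).
\end{aligned}$$

For $\theta=1$ this is (3). If $K(\pi)\le K(\pi_\lambda)$, it gives $\Gamma_r(\pi_\lambda)\ge\theta(a/b)\Gamma_r(\pi)$. For $\theta=0$, (6) directly gives $\Gamma_r(\pi_\lambda)\ge0$. ∎

**Other divergences.** Assume (S), (M), and reference sampling. Let $\hat\pi$ and $\pi^*$ maximize $\Gamma_s$ and $\Gamma_r$, respectively, subject to $\mathbb E\sum_i\mu_if(\pi(i)/\mu_i)\le C$. Scores and rewards have the same order.

Suppose an optimizer had a smaller density $\pi/\mu$ at a better response than at a worse one. Replacing both densities by their $\mu$-weighted mean would raise its objective. By Jensen's inequality it would not raise the divergence, which contradicts optimality. Averaging densities over equal scores preserves feasibility and both gains. We may therefore take both optimizers to be score-monotone, and (6) gives

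$$b\,\Gamma_r(\hat\pi)\ge\Gamma_s(\hat\pi)\ge\Gamma_s(\pi^*)\ge a\,\Gamma_r(\pi^*).$$

## C Matching Examples

**Lemma 10 (Two rare responses).** *Fix $\eta\in(0,1/2)$. Consider single-prompt instances indexed by $T\to\infty$, with fixed rewards and $n$ responses including $0,1,2$. Suppose $r_i-r_0=d_i>0$ and $s_i-s_0\to z_i>0$ for $i=1,2$, and*

$$\pi_{\rm ref}(1)=e^{-Tz_1},\qquad\pi_{\rm ref}(2)=e^{-(1-\eta)Tz_2}.$$

*Suppose any further response has reference mass $e^{-T}$ and score at most $s_0$. Then*

$$\limsup_{T\to\infty}\ \text{efficiency}\le\frac{z_1/d_1}{(1-2\eta)\,z_2/d_2}.$$

*Proof.* Put $\bar\lambda=(1-\eta/2)T$. Uniformly over $0\le\lambda\le\bar\lambda$, the ratio $\pi_\lambda(j)/\pi_\lambda(0)$ tends to zero for every $j\notin\{0,2\}$. At $\bar\lambda$, the ratio for $j=2$ is $\exp\{T(\eta z_2/2+o(1))\}$. Hence $\pi_0(2)\to0$ and $\pi_{\bar\lambda}(2)\to1$.

Fix $0<p<\min(1,z_1/z_2)$. For large $T$, continuity gives $\lambda\in(0,\bar\lambda)$ with $\pi_\lambda(2)=p$. Since entropy is at most $\log n$,

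$$\Gamma_r(\pi_\lambda)\to pd_2,\qquad K(\pi_\lambda)\ge p(1-\eta)Tz_2-\log n.$$

Let $\pi$ put mass $p'=p(1-2\eta)z_2/z_1$ on response $1$ and the rest on response $0$. Then $K(\pi)\le p(1-2\eta)Tz_2+o(1)$, which is below $K(\pi_\lambda)$ for large $T$. Also $\Gamma_r(\pi)\to p'd_1$. The ratio $pd_2/(p'd_1)$ is the stated bound. ∎

**Proof of Theorem 1(b).** Each finite instance satisfies (S) with its own smallest and largest slopes. These are positive, finite, and lie between $a_S$ and $b_S$. Part (a) gives efficiency at least $a_S/b_S$.

For the converse, take rewards $0,d_1,d_2$ with $0<d_i\le S$, and put $z_i=h(d_i)$. Use the reference in Lemma 10, with $\mu=\pi_{\rm ref}$. For $i=1,2$, Equation (2) gives

$$|\sigma(s_i-s_0)-\sigma(z_i)|\le(\mu_1+\mu_2)/\mu_0\to0.$$

So the lemma applies. Let $\eta\downarrow0$, and choose the gaps so that $h(d_1)/d_1$ approaches $a_S$ and $h(d_2)/d_2$ approaches $b_S$. ∎

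**Proof of Corollary 5.** Differentiating (1) gives

$$h_\nu'(d)=\frac{1+\nu\cosh(d/2)}{1+\nu^2+2\nu\cosh(d/2)}.$$

This is a fractional linear function of $\cosh(d/2)$. For $\nu>0$ and $d\ge0$, it therefore moves monotonically from $1/(1+\nu)$ to $1/2$. Its running average $h_\nu(d)/d$ does the same, and (4) gives the Davidson formulas.

In the Rao–Kupper model with threshold $\alpha\ge0$, a win has probability $\sigma(d-\alpha)$ and a loss has probability $\sigma(-d-\alpha)$. Thus $p_0=\tanh(\alpha/2)$. The tie-broken probability is $\{\sigma(d-\alpha)+\sigma(d+\alpha)\}/2$, whose odds are $(e^d+\cosh\alpha)/(e^{-d}+\cosh\alpha)$. The link is therefore $h_{\cosh\alpha}(2d)$, and its efficiency is $2/(1+\cosh\alpha)=1-p_0^2$. ∎

**Completion of the proof of Theorem 6.** Fix $0<c<b/a-1$. Take a best response, a decoy, and a poor response, with respective rewards $0,-c\varepsilon t,-t$ and masses $1-\varepsilon-\varepsilon',\ \varepsilon',\ \varepsilon$. Use slope $b$ between the decoy and the poor response, and slope $a$ on the other two pairs.

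At $\varepsilon'=0$, the decoy's mean win probability minus that of the best response is

$$(1-\varepsilon)\{\sigma(-ac\varepsilon t)-\tfrac12\}+\varepsilon\{\sigma(b(1-c\varepsilon)t)-\sigma(at)\}
=\frac{\varepsilon t}4\{b-a-ac-c\varepsilon(b-a)\}+O(t^3).$$

Choose $\varepsilon$ small, and then $t$ small, so that this is positive. For all small $\varepsilon'>0$, the decoy then has the strictly highest score.

As $\lambda\to\infty$, the policy concentrates on the decoy and $K(\pi_\lambda)\to\log(1/\varepsilon')$. This budget eventually admits the point mass on the best response. The ratio of gains tends to

$$\frac{1+c\varepsilon'-c}{1+c\varepsilon'},$$

which tends to $1-c$ as $\varepsilon'\downarrow0$. Letting $c\uparrow b/a-1$ proves the upper bound in (8). If $b>2a$, choosing $c>1$ gives a negative gain.

For the Davidson statement, the preceding proof places every slope in $[1/(1+\nu_+),1/(1+\nu_-)]$, so the lower bound applies. In the example, use strength $\nu_-$ on the slope-$b$ pair and $\nu_+$ on the others. Since $h_\nu(d)=d/(1+\nu)+O(d^3)$, the expansion is unchanged. ∎

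**Proof of Theorem 7.** The function $K(\pi_\lambda)$ is continuous and vanishes at $\lambda=0$. If it reaches $C$, Theorem 1(a) applies. Otherwise the limiting policy is feasible. It is supported on responses of maximal reward, so it is optimal.

For the converse, take $m$ prompts with two responses each. At prompt $k$, the better response has observed log-odds $z_k=(2b/a)^k$ and reference mass $e^{-Tz_k}$. Give the prompt probability $c/z_k$, where $c$ is the normalizing constant, and set $C=cT$.

There are $m$ instances with these same observations. In instance $k$, the reward gaps are $d_k=z_k/a$ and $d_j=z_j/b$ for $j\ne k$. The gaps increase strictly with $j$. Interpolate linearly through the origin and the points $(d_j,z_j)$, continue with slope $z_m/d_m$, and extend oddly. This defines a link with $a\le h(d)/d\le b$.

Let $p_j$ be the expected probability that the rule assigns to the better response at prompt $j$. It is the same in all $m$ instances. Binary entropy is at most $\log2$, so the budget implies $\sum_jp_j\le1+\xi$, where $\xi=(\log2)/(cT)$. Choose $k$ with $p_k\le(1+\xi)/m$. In instance $k$, the rule's expected gain is at most

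$$\sum_j\frac c{z_j}p_jd_j\le c(1+\xi)\Big(\frac1b+\frac1{am}\Big).$$

The policy that selects the better response at prompt $k$ and follows the reference elsewhere has $K=C$. Its gain is $(c/a)(1-e^{-Tz_k})$. Letting $T\to\infty$ and then $m\to\infty$ bounds the rule's guarantee by $a/b$. ∎

**Proof of Proposition 8.** (a) Write $F=\sigma\circ h_\nu$, and index responses by their rewards. Give responses $-u$ and $u$ sampling mass $1/2-\varepsilon$ each. Give responses $0$ and $\delta\in(0,u)$ mass $\varepsilon$ each. Shift the scores so that $s_u=-s_{-u}$.

As $\varepsilon\downarrow0$, Equation (2) gives $s_u\to H:=h_\nu(2u)/2$. For $x\in\{0,\delta\}$ it then gives $s_x\to\varphi(x)$, where $\varphi$ is the smooth function defined by

$$\sigma(\varphi(x)+H)+\sigma(\varphi(x)-H)=F(x+u)+F(x-u).$$

Here $\varphi(0)=0$ and $\varphi'(0)=F'(u)/\sigma'(H)$. As $u\to\infty$, we have $h_\nu(u)=u/2-\log\nu+o(1)$ and $h_\nu'(u)\to1/2$. Hence

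$$F'(u)\sim\tfrac\nu2e^{-u/2},\qquad\sigma'(H)\sim\sqrt\nu\,e^{-u/2},\qquad H/u\to\tfrac12.$$

Choose $u$ large, then $\delta$ small, then $\varepsilon$ small. The slopes $(s_\delta-s_0)/\delta$ and $(s_u-s_0)/u$ are then arbitrarily close to $\sqrt\nu/2$ and $1/2$. Keep this sampling distribution fixed, so that the scores are fixed, and note that $s_{-u}<s_0$. Apply Lemma 10 with responses $\delta$ and $u$ in the roles of $1$ and $2$. Letting $\eta\downarrow0$ gives the bound $\sqrt\nu$.

(b) Anonymous (2027, Proposition 20) constructs, for each $\nu\notin\{0,1\}$, a four-response path with $r_0>r_3$ and fitted scores $s_0<s_3$, for any positive edge weights. Take $\pi_{\rm ref}=(1/2-\varepsilon,\varepsilon,\varepsilon,1/2-\varepsilon)$. Give each orientation of each path edge probability $\varepsilon/4$. Place the remaining mass on identical pairs so that both marginals equal $\pi_{\rm ref}$. Identical pairs do not affect the fit. For fixed $\lambda>0$ and $\varepsilon\downarrow0$, the policy moves a positive amount of mass from response $0$ to response $3$, while the interior masses vanish. Its gain is therefore negative for small $\varepsilon$. ∎
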